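# On the Approximability of Variable Block Row Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variable Block Row (VBR) format groups adjacent rows and columns of a sparse matrix and stores every nonzero block densely. Ahrens and Boman proved that it is NP-hard to find the grouping that minimizes memory or the number of blocks. We study how closely these optima can be approached. Suppose that locating a block costs as much memory as $s$ values. We give a polynomial time $O(\log s\log\log s)$-approximation for memory. For large $s$, when the block size limits are at least $s$, we show that a factor of $\Omega(\log s/\log\log s)$ is NP-hard. Under the same conditions, the hardness rises to $\Omega(s^{1/30})$ if rows and columns must be grouped identically. For the block count, a factor of 2 is achievable, and every smaller constant is NP-hard when both size limits equal a sufficiently large constant. The lower bounds rely on the recent Unique Games Theorem.

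## 1 Introduction

A blocked sparse format records one location for a whole rectangle of entries, and in exchange it stores the zeros inside that rectangle. The Variable Block Row (**VBR**) format, available in SPARSKIT [1] and OSKI [2], forms its rectangles by cutting the rows and the columns into intervals of varying length. Every cut runs across the whole matrix, so a cut that helps one region may hurt another.

Ahrens and Boman [3] formulated the choice of cuts as an optimization problem. They solved it by dynamic programming when one of the two partitions is fixed. When both are free, they proved NP-hardness for a memory model and for the block count, including the symmetric case in which the partitions must coincide. Their reductions from Maximum Cut leave only small gaps. If a block location costs as much as $s$ values, the partitions encoding the best and worst cuts differ in memory by a factor of $1+O(1/s)$. For the block count the factor is at most $7/6$. We know of no stronger lower bound and no nontrivial approximation guarantee.

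We strengthen all three hardness results and supply algorithms to compare them with. Our main result is that, for large $s$ and size limits of at least $s$, the best polynomial time ratio for memory is $(\log s)^{1\pm o(1)}$ unless P = NP. In particular, no polynomial time partitioner then stays within one constant factor of the optimal memory for all $s$. The difficulty lies in the shapes of blocks. There are about $\log s/\log\log s$ well separated aspect ratios for a block of area $s$, and a sparsity pattern can impose order constraints among them. The same gadgets show that the symmetric threshold is $s^{\Theta(1)}$. For the block count with equal size limits, the threshold tends to 2 as the limits grow.

Our reductions start from Khot's Unique Games problem [4], whose NP-hardness is proved in a 2026 preprint of OpenAI [5]. Without that theorem, our lower bounds hold under the Unique Games Conjecture. The algorithms are unconditional.

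## 2 Partitioning

We follow the notation of [3]. Let $A$ be an $m\times n$ matrix, and write $i{:}i'$ for the interval $\{i,\dots,i'\}$. A row partition $\Pi$ divides $1{:}m$ into $K$ intervals called **parts**, and a column partition $\Phi$ divides $1{:}n$ into $L$ parts. A partition has a **split** at $i$ if it separates $i$ from $i+1$.

A row part and a column part form a **block**, which is **nonzero** if it contains a nonzero of $A$. The number of nonzero blocks is $N_{\text{index}}$, and their total area is $N_{\text{value}}$.

## 3 Partitioning Problem Statement

The two cost models are the **block count** $N_{\text{index}}$ and, for rational $s\ge1$, the **memory cost**
$$f=s\cdot N_{\text{index}}+N_{\text{value}}.\tag{3.1}$$
If $s$ is the ratio of index size to value size, the exact VBR footprint [3, (3.4)], measured in values, is
$$f+s(3K+L+4).\tag{3.2}$$

**Definition 3.1 (Block Partitioning [3]).** The input is a matrix $A$ and size limits $u_{\max},w_{\max}$, which may be infinite. The goal is to minimize the cost over all $\Pi$ with parts of length at most $u_{\max}$ and all $\Phi$ with parts of length at most $w_{\max}$. In the **symmetric** problem, $A$ is square and $\Pi=\Phi$ is required.

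**Theorem 3.1.** *The following hold for each of the costs (3.1) and (3.2).*

*(a) For all size limits, a deterministic algorithm approximates Block Partitioning within a factor that depends only on $s$ and grows as $O(\log s\log\log s)$. Its running time is polynomial in $m$, $n$ and the bit length of $s$.*

*(b) There is an absolute constant $c>0$ such that, for every sufficiently large fixed $s$ and all limits $u_{\max},w_{\max}\ge s$, approximation within $c\log s/\log\log s$ is NP-hard.*

**Theorem 3.2.** *The block count can be approximated within $2-1/\min(u_{\max},w_{\max})$ in polynomial time. For every $\gamma\in(0,1)$ and every sufficiently large fixed $q$, approximation within $2-\gamma$ is NP-hard when $u_{\max}=w_{\max}=q$.*

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for every sufficiently large fixed $s$ and all limits $u_{\max},w_{\max}\ge s$, the symmetric problem with cost (3.1) is NP-hard to approximate within $cs^{1/30}$.*

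Leaving all rows and columns ungrouped is an $(s+1)$-approximation for (3.1), so the symmetric threshold is indeed polynomial in $s$. The upper bounds are proved in Section 4 and the lower bounds in Appendix A. Both use the following observation.

**Lemma 3.1.** *For an integer $T\ge s$, adding splits to $\Pi$ and $\Phi$ at all multiples of $T$ multiplies $f$ by at most 6.*

*Proof.* An $a\times b$ block breaks into at most $(2+a/T)(2+b/T)$ pieces. They cost at most $4s+2(a+b)+2ab\le6(s+ab)$ in total. ∎

### 3.1 Related Partitioning Problems

Langr [6] studies experimentally the memory footprint of partitions into blocks of one size. Vassilevska and Pinar [7] approximate the packing of dense blocks of a fixed size, where blocks need not be aligned. Rectilinear partitioning [8, 9] uses aligned cuts, but minimizes the load of the heaviest block for a given number of cuts. These objectives differ from ours, and we do not use their results.

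## 4 Approximation Algorithm

Let $h=\lceil\log_2s\rceil$, $T=2^h$ and $\kappa=\lceil\log_2(h+2)\rceil$. In this section, $I$ ranges over row intervals of length at most $\min(T,u_{\max})$, and $J$ ranges over column intervals of length at most $\min(T,w_{\max})$. Consider nonnegative variables satisfying
$$\sum_{I\ni i}x_I=1,\qquad\sum_{J\ni j}y_J=1,\qquad\sum_{J\ni j}z_{IJ}=x_I,\qquad\sum_{I\ni i}z_{IJ}=y_J\tag{4.1}$$
for all values of the free indices. Our linear program minimizes $sN^*_{\text{index}}+N^*_{\text{value}}$, where
$$N^*_{\text{index}}=\sum_{A_{I,J}\ne0}z_{IJ},\qquad N^*_{\text{value}}=\sum_{A_{I,J}\ne0}|I||J|\,z_{IJ}.$$
The indicators of parts and blocks satisfy (4.1). By Lemma 3.1, the value of the program is therefore at most 6 times the optimal $f$.

We round the rows within a binary forest. For $t\in0{:}h$, the **nodes** of height $t$ are the intervals obtained by splitting $1{:}m$ at all multiples of $2^t$. Nodes of different heights are regarded as distinct. Write $Q^\uparrow$ for the parent of $Q$, and set
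$$F(Q)=\sum_{I\supseteq Q}x_I.$$
When $Q$ is a root, we declare that no $I$ contains $Q^\uparrow$, so that $F(Q^\uparrow)=0$.

The function $F$ equals 1 on leaves and does not increase toward the roots. Hence, for $\theta\in(0,1]$,
$$\Pi_\theta=\{Q: F(Q^\uparrow)<\theta\le F(Q)\}$$
is a row partition. Each of its parts lies inside some $I$, so it respects $u_{\max}$.

**Algorithm 4.1.** Given $A$, $s$ and the size limits, compute partitions that approximately minimize (3.1).

1. Solve the linear program and evaluate $F$ on every node.
2. For each positive value $\theta$ taken by $F$, form $\Pi_\theta$. Find the optimal column partition for $\Pi_\theta$ with the dynamic program of [3, Algorithm 7.1].
3. Return the cheapest pair.

The constraints (4.1) are product constraints in the style of Sherali and Adams [10]. Rounding with a shared threshold is familiar from constraint satisfaction over lattices [11, 12]. Here the candidate intervals overlap one another, and we must control the extra splits that this causes.

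### 4.1 Approximation Guarantee

Since the algorithm optimizes the columns exactly, it suffices to exhibit a good column partition for each $\theta$. Put
$$D_j(w)=\sum_{J\ni j,\ |J|<w}y_J.$$
Call a column interval $W$ **admissible** if $D_j(|W|)<\theta$ for all $j\in W$. Single columns are admissible, as are subintervals of admissible intervals. An admissible interval is no longer than some $J$, so it respects $w_{\max}$.

Build $\Phi_\theta$ from left to right, always taking the longest admissible interval. Expectations below are over a uniform $\theta\in(0,1]$, and $Z_Q$ is the set of columns that have a nonzero in the rows of $Q$.

**Lemma 4.1.** $\mathbb E\,N_{\text{value}}(A,\Pi_\theta,\Phi_\theta)\le3(h+1)N^*_{\text{value}}$.

*Proof.* A node $Q$ and a column $c$ contribute $|Q|$ to $N_{\text{value}}$ when $Q\in\Pi_\theta$ and the part containing $c$ meets $Z_Q$. Let $j\in Z_Q$ minimize $D_j(|c-j|+1)$. A contribution requires
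$$D_j(|c-j|+1)<\theta\le F(Q).$$

By (4.1), the pairs $(I,J)$ with $I\supseteq Q$ and $J\ni j$ have total $z$-weight $F(Q)$. All these $I$ share a row, so the pairs among them with $|J|\le|c-j|$ have weight at most $D_j(|c-j|+1)$. The probability of a contribution is thus at most
$$\sum_{I\supseteq Q}\ \sum_{J\ni j,\ |J|>|c-j|}z_{IJ}.$$

Every pair in this sum has $A_{I,J}\ne0$. A fixed pair appears only for $Q\subseteq I$, and only for the at most $3|J|$ columns $c$ at distance less than $|J|$ from $J$. The lemma follows because $\sum_{Q\subseteq I}|Q|\le(h+1)|I|$. ∎

To count blocks we need a packing inequality in one dimension.

**Lemma 4.2.** *Let $\nu_J\ge0$ be weights on column intervals of length at most $2^h$, such that $\sum_{J\ni j}\nu_J$ does not depend on $j$. Let $Z$ be a set of columns and let $B=\sum_{J\cap Z\ne\emptyset}\nu_J$. Call an interval $W$ **$\delta$-heavy** if both of its end columns lie in $Z$ and some **witness** $j\in W$ satisfies*
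$$\sum_{J\ni j,\ |J|<|W|}\nu_J\ge\delta.$$
*If $p(\delta)$ is the largest number of disjoint $\delta$-heavy intervals, then $\int_0^1p(\delta)\,d\delta\le8\kappa B$.*

*Proof.* We charge heavy intervals to **resources**, which are intervals with capacities. Each $J$ that meets $Z$ is a resource of capacity $\nu_J$. Each **gap** $g$, meaning a nonempty run of all columns strictly between two consecutive members of $Z$, is a resource of capacity $\max_{j\in g}\sum_{j\in J\subseteq g}\nu_J$.

If $j_0\in Z$ immediately precedes $g$ and $j\in g$, then
$$\sum_{j\in J\subseteq g}\nu_J\le\sum_{J\ni j,\ J\not\ni j_0}\nu_J=\sum_{J\ni j_0,\ J\not\ni j}\nu_J.$$
The intervals in the last sum have $j_0$ as their last member of $Z$, so different gaps use different intervals. The total capacity is therefore at most $2B$.

Fix a witness for each heavy interval $W$. We let $W$ use the resources that contain its witness and are shorter than $W$. If $W$ is $\delta$-heavy, these have total capacity at least $\delta$. Indeed, any $J$ that contains the witness and misses $Z$ lies in the gap of the witness, and that gap is strictly inside $W$.

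In any disjoint family of heavy intervals, the following hold.

1. Each resource can be used by at most two members. This is because a member that meets a shorter interval contains one of its ends.
2. For each column $j$, at most $2h+1$ members can use a resource containing $j$.

For the second fact, at most one member contains $j$. Any other such member $W$ must use a resource that is not a gap, so its distance $d$ from $j$ satisfies $1\le d<\min(|W|,2^h)$. The next such member on the same side has distance at least $d+|W|>2d$. Hence each side holds at most $h$ of them.

Now take finitely many values $\delta=2^{-r}$ whose exponents $r\ge1$ are congruent modulo $\kappa$. For each value choose $p(\delta)$ disjoint $\delta$-heavy intervals. We process the values in increasing order, and in round $\delta$ each chosen interval withdraws $\delta/4$ from the resources it can use.

To see that this is possible, consider one interval in round $\delta$. By the second fact, earlier rounds have removed at most
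$$(2h+1)\frac{\delta}{4(2^\kappa-1)}\le\frac\delta2$$
from the resources containing its witness. At least $\delta/2$ remains usable, so the interval needs at most half of what each resource holds at the start of the round. By the first fact, no resource is overdrawn.

Thus $\sum\delta\,p(\delta)\le8B$ for each of the $\kappa$ congruence classes. Since $p$ is nonincreasing,
$$\int_0^1p(\delta)\,d\delta\le\sum_{r\ge1}2^{-r}p(2^{-r})\le8\kappa B.\qquad∎$$

**Lemma 4.3.** $\mathbb E\,N_{\text{index}}(A,\Pi_\theta,\Phi_\theta)\le4(h+1)(24\kappa+2)N^*_{\text{index}}$.

*Proof.* Fix a node $Q$ with $Z_Q\ne\emptyset$, and define
$$\nu_J=y_J-\sum_{I\supseteq Q^\uparrow}z_{IJ}=\sum_{I\ni i,\ I\not\supseteq Q^\uparrow}z_{IJ}\qquad\text{for every }i\in Q.\tag{4.2}$$
These weights are nonnegative, and they sum to $1-F(Q^\uparrow)$ over the intervals through any column. We apply Lemma 4.2 with $Z=Z_Q$, writing $B_Q$ for $B$. Note that $B_Q\ge1-F(Q^\uparrow)$.

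Suppose that $Q\in\Pi_\theta$ and that $r$ parts of $\Phi_\theta$ meet $Z_Q$. Choose columns $j_1<\dots<j_r$ of $Z_Q$, one from each of these parts. Each of the $\lfloor r/3\rfloor$ disjoint intervals $j_1{:}j_3,\ j_4{:}j_6,\dots$ contains a whole part together with the next column, and so is inadmissible.

Passing from $y$ to $\nu$ removes weight $F(Q^\uparrow)$ at each column. These intervals are therefore $(\theta-F(Q^\uparrow))$-heavy, and
$$r\le3p\bigl(\theta-F(Q^\uparrow)\bigr)+2.$$
Integrating over $\theta\in(F(Q^\uparrow),1]$ shows that $Q$ contributes at most $(24\kappa+2)B_Q$ blocks in expectation.

For each $J$ meeting $Z_Q$, apply (4.2) with a row $i\in Q$ that has a nonzero in $J$. This bounds $B_Q$ by the $z$-weight of the nonzero pairs $(I,J)$ in which $I$ meets $Q$ and does not contain $Q^\uparrow$.

A fixed $I$ meets at most two roots. At each height, at most two nodes meet $I$ without lying inside it, and they have at most four children. So $I$ is counted for at most $4(h+1)$ nodes $Q$, and $\sum_QB_Q\le4(h+1)N^*_{\text{index}}$. ∎

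Algorithm 4.1 tries every distinct $\Pi_\theta$. By Lemmas 3.1, 4.1 and 4.3, its ratio is at most $24(h+1)(24\kappa+2)$.

### 4.2 Runtime and Extensions

The linear program has $O(m^2n^2)$ variables and constraints, and $F$ takes $O(m)$ distinct values. The running time is therefore polynomial, which proves Theorem 3.1(a) for (3.1).

For the footprint (3.2), we postprocess the output by merging adjacent all-zero parts for as long as the limits allow. This preserves $f$. At most $N_{\text{index}}$ row parts are nonzero, and any two adjacent zero parts now span more than $u_{\max}$ rows. Hence
$$K\le2N_{\text{index}}+1+2m/u_{\max},$$
while every feasible row partition has at least $m/u_{\max}$ parts. The same holds for columns. Our footprint is thus at most $9f$ plus twice the optimal footprint, which completes Theorem 3.1(a).

For the block count we use the shifting technique of Hochbaum and Maass [13]. If both limits are infinite, a single block is optimal. Otherwise we may assume by transposition that $u=u_{\max}\le w_{\max}$. Split the rows with period $u$ and a uniformly random offset. An optimal row part of length $a\le u$ meets $1+(a-1)/u\le2-1/u$ of the new parts in expectation. Keeping the optimal columns therefore loses at most this factor. Trying all offsets and optimizing the columns gives the upper bound of Theorem 3.2.

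## 5 Conclusions

For large $s$ and size limits of at least $s$, the approximability of VBR memory is logarithmic in $s$ up to factors of $\log\log s$. Requiring equal row and column partitions makes it polynomial in $s$. For the block count with large equal limits, it is asymptotically optimal to fix one dimension to a regular grid and optimize the other.

Our two bounds for memory still differ by a factor of order $(\log\log s)^2$, and we have not optimized the symmetric exponent. The lower bounds are asymptotic and add nothing to [3] for values such as $s=1$ or $s=2$. Finding the exact thresholds for these values remains open.

## References

[1] Y. Saad. *SPARSKIT: A basic tool kit for sparse matrix computations, Version 2.* 1994.

[2] R. Vuduc, J. W. Demmel, and K. A. Yelick. OSKI: A library of automatically tuned sparse matrix kernels. *J. Phys. Conf. Ser.* 16, 2005.

[3] P. Ahrens and E. G. Boman. On optimal partitioning for sparse matrices in variable block row format. arXiv:2005.12414.

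[4] S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

[5] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[6] D. Langr. On memory footprints of partitioned sparse matrices. arXiv:1609.04585.

[7] V. Vassilevska and A. Pinar. Finding nonoverlapping dense blocks of a sparse matrix. 2004.

[8] D. R. Gaur, T. Ibaraki, and R. Krishnamurti. Constant ratio approximation algorithms for the rectangle stabbing problem and the rectilinear partitioning problem. *J. Algorithms* 43, 2002.

[9] A. Yaşar, M. F. Balin, X. An, K. Sancak, and Ü. V. Çatalyürek. On symmetric rectilinear matrix partitioning. arXiv:2009.07735.

[10] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 1990.

[11] G. Kun, R. O'Donnell, S. Tamaki, Y. Yoshida, and Y. Zhou. Linear programming, width-1 CSPs, and robust satisfaction. *ITCS*, 2012.

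[12] V. Dalmau and A. Krokhin. Robust satisfiability for CSPs: Hardness and algorithmic results. *ACM Trans. Comput. Theory* 5, 2013.

[13] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32, 1985.

[14] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37, 2007.

[15] R. Manokaran, J. Naor, P. Raghavendra, and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. *STOC*, 2008.

[16] O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing* 9, 2013.

[17] J. M. Hammersley. Monte Carlo methods for solving multivariable problems. *Ann. New York Acad. Sci.* 86, 1960.

[18] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.* 171, 2010. arXiv:math/0503503.

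[19] G. Kindler and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *CCC*, 2012.

## A Approximating Optimal VBR Partitions is NP-Hard

All three reductions start from the following problem.

**Definition A.1 (Cyclic Labeling).** An instance of order $k$ consists of a finite set $V$, a permutation $\sigma$ of $V$ whose cycles all have length $k$, and an explicit rational distribution on pairs $(v,v')\in V^2$. The distribution is symmetric, and its marginal is invariant under $\sigma$. A labeling $\ell:V\to\mathbb Z_k=\{0,\dots,k-1\}$ is **equivariant** if $\ell(\sigma v)\equiv\ell(v)+1$ for all $v$.

**Lemma A.1.** *For every fixed $k\ge2$ and rational $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following cases.*

*YES: Some equivariant labeling has $\Pr[\ell(v)\ne\ell(v')]\le2\varepsilon$.*

*NO: Every labeling $\ell$, and every two equivariant labelings $\ell_1,\ell_2$, satisfy*
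$$\Pr[\ell(v)\ne\ell(v')]\ge\frac{\sqrt\varepsilon}{6}\Pr[\ell(\sigma v)\ne\ell(v)]-\varepsilon,\tag{A.1}$$
$$\Pr[\ell_1(v)=\ell_2(v')]\le k^{-\varepsilon/2}+\varepsilon.\tag{A.2}$$

This comes from the noise test of Khot, Kindler, Mossel and O'Donnell [14]. We need (A.1) for labelings that are not equivariant, so we give the proof in Appendix B.

We describe our matrices through tiles of constant size. A **tile system** has a finite vertex set and a list of triples $(x,y,B)$, where $x\ne y$ are vertices and $B$ is a $T\times T$ zero-one **tile**. The triples carry nonnegative rational weights of total at most 1. The system is **bipartite** if no vertex occurs both as a first and as a second entry.

A **strategy** assigns to each vertex $x$ a partition $P_x$ of $1{:}T$ into intervals. Its cost is the weighted sum over triples of the cost of $B$ under the row partition $P_x$ and the column partition $P_y$.

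**Lemma A.2.** *Fix $T$, $\eta>0$, and either the cost (3.1) or the block count. From a tile system we can compute in polynomial time a number $\Delta>0$ and a square matrix $A$ of order at most $\eta\Delta$. The matrix is a grid of tiles of the system and zero tiles, and it has the following properties.*

*(i) A strategy of cost $C$ gives partitions $\Pi=\Phi$ with the same part lengths and cost at most $\Delta(C+\eta)$.*

*(ii) Suppose that $\Pi,\Phi$ have splits at all multiples of $T$ and cost $\Delta C$. If the system is bipartite or $\Pi=\Phi$, then some strategy using only their part lengths costs at most $C+\eta$.*

The proof is in Section A.2.

For the memory cost, our tiles will be sensitive only to the lengths of parts. A **gadget** consists of a positive rational weight $\omega$ and a random tile whose distribution is rational and invariant under cyclic shifts of rows and of columns. Let $\pi(a,b)$ be the probability that a given $a\times b$ window contains a nonzero. The **price** of the gadget is
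$$g(a,b)=\omega\,\frac{(s+ab)\,\pi(a,b)}{ab}.$$

A **test** applies a gadget to a random pair $(x,y)$ of distinct vertices. If each vertex $x$ is given a **size** $a_x\in1{:}T$, the price of the test is $\mathbb E\,g(a_x,a_y)$. We combine several tests into a tile system by choosing each with probability $\omega/\Omega$, where $\Omega$ is the sum of their weights.

Given a strategy, let each vertex independently take as its size the length of the part containing a uniform index in $1{:}T$. By the definition of $g$, the cost of the strategy is exactly $T^2/\Omega$ times the expected total price. So a lower bound on the price of all sizes bounds the cost of all strategies. Conversely, sizes that divide $T$ are realized by partitions into equal parts.

Lemmas 3.1 and A.2 now give the following rule, when $T\ge s$ and the gadgets are fixed.

(∗) *Suppose YES instances have sizes that divide $T$, are at most $s$, and have total price at most $C_1$. Suppose all sizes in NO instances have total price at least $C_2$. Then, for limits at least $s$, approximation within any factor below $C_2/(6C_1)$ is NP-hard for the symmetric problem. If the system is bipartite, the same holds for the ordinary problem.*

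The rule also applies to (3.2). Its additional term is at most $8s\eta\Delta$, and $\eta$ is arbitrary.

To specify the gadgets, take integers $\lambda\ge2$ and $M\ge4$ such that $G=M^5$ satisfies $G^{\lambda+1}\le s$. Put $c_0=\lfloor\sqrt{s/G^{\lambda+1}}\rfloor$. For each **level** $t\in0{:}\lambda-1$, define
$$a_t=c_0G^{t+1},\qquad b_t=c_0G^{\lambda-t},\qquad S=a_tb_t=c_0^2G^{\lambda+1},\qquad T=4S.$$
Then $S\le s<T$, and every $a_t$ and $b_t$ divides $T$. We say that $a$ is **near** $a'$ if $a'/M<a<M^2a'$. No number is near two different $a_t$, or two different $b_t$.

**Lemma A.3.** *The following gadgets exist.*

*(i) For each nonempty set $\mathcal T$ of levels, there is a **shape gadget** with $g(a_t,b_t)\le20$ for all $t\in\mathcal T$. It has $g(a,b)\ge M$ unless, for some $t\in\mathcal T$, $a$ is near $a_t$ and $b$ is near $b_t$.*

*(ii) For each integer **strength** $\Lambda\in1{:}M$, there is a **comparison gadget** with $g\le5\Lambda$ everywhere and $g(a_t,b_{t'})\le5$ for $t\le t'$. It has $g(a,b)\ge\Lambda/2$ whenever $a$ is near $a_t$ and $b$ is near $b_{t'}$ with $t>t'$.*

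We check these prices in Section A.1.

*Proof of Theorem 3.1(b).* We ask levels to increase strictly along each cycle of $\sigma$, which an equivariant labeling achieves at all but one step. A much stronger test forces labelings of NO instances to be constant along most steps. Using a heavily weighted noise test in this way follows Manokaran et al. [15]. A similar conflict between cyclic shifts and linear orders appears in Svensson's work [16].

Let $k$ be the largest integer with $(200k)^{10(2k+1)}\le s$, so that $k=\Theta(\log s/\log\log s)$. Set
$$\lambda=2k,\qquad M=(200k)^2,\qquad\varepsilon=1/M,$$
and take an instance from Lemma A.1. For each $v\in V$ and $e\in\{0,1\}$, create a **variable** $(v,e)$ consisting of one row vertex and one column vertex. To compare one variable with another, we apply a comparison gadget to the row vertex of the first and the column vertex of the second.

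With $(v,v')$ drawn from the instance, the tests are as follows.

1. For each $e$, apply the shape gadget for the levels of parity $e$ to the row and column vertices of $(v,e)$.
2. Compare $(v,0)$ with $(v',0)$ at strength $M$.
3. Compare $(v,0)$ with $(v,1)$ at strength $k$.
4. Compare $(v,1)$ with $(\sigma v,0)$ at strength $k$.

The resulting system is bipartite.

In a YES instance, give $(v,e)$ the sizes $(a_t,b_t)$ with $t=2\ell(v)+e$. The two shape tests cost at most 40 together. Test 2 costs at most $5+5M\cdot2\varepsilon=15$, and test 3 costs at most 5. The order in test 4 fails only when $\ell(v)=k-1$, which has probability $1/k$, so this test costs at most 10. The total is at most 70.

In a NO instance, we claim that all sizes have total price at least $3k/8$. We may assume that the price is at most $k$. Call $(v,e)$ **clean** at level $t$ if $t$ has parity $e$ and the two sizes are near $a_t$ and $b_t$. The shape tests give
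$$\Pr[(v,0)\text{ is not clean}]+\Pr[(v,1)\text{ is not clean}]\le k/M.$$

Let $\ell(v)$ be half the level of $(v,0)$ if this variable is clean, and 0 otherwise. By test 2, the probability that $(v,0)$ and $(v',0)$ are both clean with $\ell(v)>\ell(v')$ is at most $2k/M$. By symmetry the same holds for $\ell(v)<\ell(v')$. Hence $\Pr[\ell(v)\ne\ell(v')]\le6k/M$, and (A.1) yields
$$\Pr[\ell(\sigma v)\ne\ell(v)]\le\frac{6(6k+1)}{\sqrt M}\le0.21.$$

With probability at least $0.79-2k/M\ge3/4$, the variables $(v,0)$, $(v,1)$ and $(\sigma v,0)$ are therefore all clean, and the first and last have the same even level. The level of $(v,1)$ is odd, so the order in test 3 or test 4 fails, at a price of at least $k/2$. This proves the claim.

By (∗), approximation within any factor below $k/1120$ is NP-hard. ∎

The block count does not penalize stored zeros, so shapes cannot serve as labels. We encode labels in the positions of the splits.

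*Proof of the lower bound in Theorem 3.2.* Fix a large integer $r$, put $\varepsilon=r^{-3}$, and let $q$ be any integer with $q^{-\varepsilon/2}\le\varepsilon$. Take an instance of order $q$ from Lemma A.1. Choose a representative of each cycle of $\sigma$, and give it one row vertex and one column vertex.

Let $T=(r+2)q$. Suppose that $v=\sigma^cx$ and $v'=\sigma^{c'}y$ for representatives $x,y$, and let $d\in0{:}q-1$ be congruent to $c-c'$ modulo $q$. We join the row vertex of $x$ to the column vertex of $y$, with weight $\Pr[(v,v')]$, by the tile whose nonzeros are
$$(i,i+d),\qquad i\in1{:}rq+1.$$
Its block count is one more than the number of $i\in1{:}rq$ for which the rows have a split at $i$ or the columns have a split at $i+d$.

In a YES instance, split both vertices of $x$ at the positions congruent to $\ell(x)$ modulo $q$. When $\ell(v)=\ell(v')$, the row and column splits coincide along the diagonal, and there are $r+1$ blocks. Otherwise there are at most $2r+1$. The cost is at most $r+1+2\varepsilon r\le r+2$.

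In a NO instance, take any strategy whose parts have length at most $q$. Every $q$ consecutive positions contain a split. We can thus choose a set $R_x$ of $r$ splits in $1{:}rq$ for each row vertex, and a set $C_y$ of $r-1$ splits in $q+1{:}rq$ for each column vertex. A tile has at least $2r$ blocks unless $R_x$ meets $C_y-d$.

Draw $\ell_1(x)$ from $R_x$ and $\ell_2(y)$ from $C_y$, uniformly and independently. Reduce these labels modulo $q$ and extend both labelings equivariantly. Whenever $R_x$ meets $C_y-d$, we obtain $\ell_1(v)=\ell_2(v')$ with probability at least $r^{-2}$. By (A.2), such tiles have total weight at most $2\varepsilon r^2=2/r$. The cost is therefore at least $2r-4$.

Finally, apply Lemma A.2. The last $q$ rows and columns of every tile are zero, so adding splits at the multiples of $T$ does not change the block count of a feasible solution. The ratio $(2r-4)/(r+2)$ exceeds $2-\gamma$ for large $r$. ∎

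In the symmetric problem, one interval serves as both a height and a width. This lets us force two vertices to take opposite levels, and two levels then suffice.

*Proof of Theorem 3.3.* Set $k=\lambda=2$, $M=\lfloor s^{1/15}\rfloor$ and $\varepsilon=1/M$. Then $b_t=a_{1-t}$, and $\sigma$ is an involution. We may assume that $\Pr[v=\sigma v']\le2\varepsilon$, since this condition is easy to check and holds in every YES instance.

Use $V$ itself as the vertex set, with two tests. The first applies the shape gadget for $\{0,1\}$ to $(v,\sigma v)$. The second applies the comparison gadget of strength $M$ to $(v,\sigma v')$, omitting the draws with $v=\sigma v'$.

In a YES instance, give $v$ the size $a_{\ell(v)}$. Then $\sigma v$ has size $b_{\ell(v)}$, and the total price is at most $20+15=35$.

In a NO instance, consider sizes of total price $C\le M/2$. Call $v$ clean, with $\ell(v)=t$, if its size is near $a_t$ and the size of $\sigma v$ is near $b_t$. Label all other vertices 0. A vertex is clean with probability at least $1-C/M\ge1/2$. If $v$ is clean, then $\sigma v$ is clean with the opposite label.

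The comparison test, the vertices that are not clean, and the omitted draws together give
$$\Pr[\ell(v)\ne\ell(v')]\le\frac{4C+2C+2}{M}.$$
By (A.1), $(6C+3)/M\ge1/(12\sqrt M)$, so $C\ge\sqrt M/72-1/2$. This bound also holds when $C>M/2$. Rule (∗) gives a hardness factor of $\Omega(\sqrt M)=\Omega(s^{1/30})$. ∎

### A.1 Checking the Gadgets

*Proof of Lemma A.3.* For the comparison gadget, make each entry nonzero independently with probability $1/(\Lambda S)$, and set $\omega=\Lambda$. Recall that $s<4S$.

If $ab\le S$, the union bound gives $g\le(s+ab)/S\le5$. If $ab\ge S$, then $g\le\Lambda(1+s/S)\le5\Lambda$. If $a$ is near $a_t$ and $b$ is near $b_{t'}$ with $t>t'$, then $ab>SG/M^2\ge\Lambda S$. In that case $\pi(a,b)\ge1-1/e$, so $g\ge\Lambda/2$.

For the shape gadget, take the points
$$\sum_{t\in\mathcal T}r_t\left(\frac{a_t}{M},\frac{b_t}{M}\right),\qquad r_t\in0{:}M-1,$$
and translate them by a uniform element of $\mathbb Z_T^2$. The digits $r_t$ have opposite orders of significance in the two coordinates, as in the Hammersley point set [17]. Set $\omega=T^2/(SM^{|\mathcal T|-1})$.

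Fixing every digit except $r_t$ leaves points that lie in an $a_t\times b_t$ box. There are $M^{|\mathcal T|-1}$ such boxes, and each meets a given $a_t\times b_t$ window for at most $4S$ translations. Hence $\pi(a_t,b_t)\le4/\omega$, and $g(a_t,b_t)\le4(s+S)/S\le20$.

For the lower bound, suppose that the highest level at which two digit vectors differ is $t$. Their row coordinates then differ by at least
$$\frac{a_t}{M}-\sum_{t'<t}a_{t'}\ge\frac{a_t}{2M}.$$
Likewise, if the lowest such level is $t$, their column coordinates differ by at least $b_t/(2M)$. In particular, the points are distinct. All coordinates are below $S<T/2$ before translation, so these differences are also the cyclic distances.

Suppose that no $t\in\mathcal T$ has $a$ near $a_t$ and $b$ near $b_t$. We claim that the set $P$ of points in any $a\times b$ window satisfies
$$S|P|\le s+ab.\tag{A.3}$$
There are three cases.

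* **No digit varies on $P$.** Then $|P|\le1$, and $S\le s$.
* **Only the digit $r_t$ varies.** Then $|P|\le M$, $a>a_t/M$ and $b>b_t/M$. By assumption, $a\ge M^2a_t$ or $b\ge M^2b_t$. In either case $ab>MS$.
* **The lowest and highest varying digits have levels $t$ and $t+d$, with $d\ge1$.** Then $|P|\le M^{d+1}$, while
$$ab>\frac{a_{t+d}\,b_t}{4M^2}=\frac{SM^{5d-2}}4\ge SM^{d+1}.$$

The expected size of $P$ is $M^{|\mathcal T|}ab/T^2$. Dividing by the bound on $|P|$ from (A.3) gives
$$\pi(a,b)\ge\frac{M^{|\mathcal T|}\,ab\,S}{T^2(s+ab)},$$
which says that $g(a,b)\ge M$. ∎

### A.2 Assembling the Matrix

*Proof of Lemma A.2.* Let $X$ be the vertex set, and let $E$ be the list of triples, with weights $w_e$. Choose a prime $p$, and give the triples $e\in E$ disjoint sets of $\lfloor pw_e\rfloor$ residues modulo $p$.

The matrix has a band of $T$ rows and a band of $T$ columns for each $(x,\alpha)\in X\times\mathbb F_p^4$, listed in the same order. At row band $(x,\alpha)$ and column band $(y,\beta)$, we place $B$ if the inner product $\langle\alpha,\beta\rangle$ was given to a triple $(x,y,B)$. Otherwise we place the zero tile. Let $\Delta=p^8$.

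We use the standard discrepancy bound for inner products, known as Lindsey's lemma. For $Y,Y'\subseteq\mathbb F_p^4$, the number of pairs in $Y\times Y'$ with a prescribed inner product is within $p^6$ of $|Y||Y'|/p$. To verify this, expand the indicator in additive characters $\chi$ of $\mathbb F_p$. For nontrivial $\chi$, the matrix $(\chi(\langle\alpha,\beta\rangle))$ has orthogonal rows and norm $p^2$, so the error is at most $p^2\sqrt{|Y||Y'|}\le p^6$.

Partitions as in (ii) induce a partition $P_{x,\alpha}$ of each band. In the bipartite case we read it from $\Pi$ or $\Phi$ according to the side of $x$. For $e=(x,y,B)$, let $C_e$ be the cost of $B$ under $P_{x,\alpha}$ and $P_{y,\beta}$, averaged over independent uniform $\alpha,\beta$. Let $C_{\max}$ be a constant bounding the cost of any tile.

Group the indices $\alpha$ and $\beta$ according to their partitions, which gives at most $4^T$ pairs of groups. By the discrepancy bound, each residue given to $e$ contributes $p^7C_e$ to the cost of $A$, up to an error of $4^TC_{\max}p^6$. Thus
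$$\left|\frac{\text{cost of }A}{\Delta}-\sum_ew_eC_e\right|\le\frac{(|E|+4^T)\,C_{\max}}p.$$
A prime of polynomial magnitude makes this at most $\eta$. It also makes the order $|X|p^4T$ of $A$ at most $\eta\Delta$.

Taking $P_{x,\alpha}=P_x$ proves (i). For (ii), choose an independent uniform $\alpha_x$ for each vertex. The two vertices of a triple are distinct, so the strategy $(P_{x,\alpha_x})$ has expected cost $\sum_ew_eC_e$. ∎

## B Hardness of Cyclic Labeling

A **unique game** is a bipartite graph with sides $U,U'$, an alphabet $1{:}R$, and a permutation $\pi_e$ of the alphabet for each edge $e=(u,w)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $w\in U'$ to the label of $u\in U$. The **value** is the largest fraction of edges satisfied by one labeling.

**Unique Games Theorem** [5, Theorem 1.1]. *For all fixed $\zeta,\zeta'\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta'$.*

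Put $\rho=1-\varepsilon$. Let $x$ be uniform in $\mathbb Z_k^R$, and obtain $x'$ by resampling each coordinate independently with probability $\varepsilon$. The form $\mathbb E[\phi(x)\psi(x')]$ is symmetric and positive semidefinite. We write $\operatorname{Stab}(\phi)=\mathbb E[\phi(x)\phi(x')]$.

The low-degree influence $\operatorname{Inf}_i^{\le d}(\phi)$ is the Fourier weight of $\phi$ on the terms of degree at most $d$ that involve coordinate $i$. It is convex in $\phi$. For $\phi$ with values in $[0,1]$, each influence is at most 1 and their sum is at most $d$.

Let $\Gamma_\rho(\mu)$ be the probability that two standard Gaussians of correlation $\rho$ both fall below their $\mu$-quantile.

**Majority Is Stablest** [18, Theorem 4.4]. *For all $k\ge2$, $\rho\in[0,1)$ and $\delta>0$ there are $d\ge1$ and $\tau\in(0,1)$, independent of $R$, with the following property. If $\phi:\mathbb Z_k^R\to[0,1]$ has $\operatorname{Inf}_i^{\le d}(\phi)\le\tau$ for all $i$, then $\operatorname{Stab}(\phi)\le\Gamma_\rho(\mathbb E\phi)+\delta$.*

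We also need two standard estimates,
$$\Gamma_\rho(\mu)\le\mu^{2/(1+\rho)},\qquad\mu-\Gamma_\rho(\mu)\ge\frac{\sqrt\varepsilon}3\,\mu(1-\mu).\tag{B.1}$$
The first is Gaussian hypercontractivity applied to an indicator.

The second follows from the rotation argument of [19]. Rotate a standard Gaussian into an independent one in $n=\lceil\pi/(2\sqrt{2\varepsilon})\rceil\le3/\sqrt\varepsilon$ equal steps. Consecutive Gaussians have correlation at least $\rho$, and $\Gamma_\rho$ increases with $\rho$. So each step crosses the $\mu$-quantile upward with probability at most $\mu-\Gamma_\rho(\mu)$. The whole rotation starts below the quantile and ends above it with probability $\mu(1-\mu)$, and a union bound finishes the argument.

*Proof of Lemma A.1.* Take $d,\tau$ for $\delta=\varepsilon/(2k)$, and take a unique game with $\zeta=\varepsilon/2$ and $\zeta'=\varepsilon\tau^2/(8kd)$. Let
$$V=U'\times\mathbb Z_k^R,\qquad\sigma(w,x)=\bigl(w,x+(1,\dots,1)\bigr).$$
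To sample a pair, let $u$ be the endpoint in $U$ of a uniform edge, and choose independent uniform edges $e=(u,w)$ and $e'=(u,w')$. With $x,x'$ as above, output
$$v=(w,x\circ\pi_e),\qquad v'=(w',x'\circ\pi_{e'}).$$
This distribution is symmetric, and its marginal is $\sigma$-invariant even after conditioning on $u$. The instance has polynomial size because $k$ and $R$ are constants.

Suppose that a labeling of the game satisfies a $1-\zeta$ fraction of the edges. Let $\ell(w,x)$ be the coordinate of $x$ indexed by the label of $w$. This labeling is equivariant. It has $\ell(v)=\ell(v')$ unless $e$ or $e'$ is unsatisfied, or the coordinate indexed by the label of $u$ is resampled. These events have total probability at most $2\varepsilon$.

Now suppose that the value is at most $\zeta'$, and let $\ell$ be any labeling of $V$. For $t\in\mathbb Z_k$, define
$$\psi_{w,t}(x)=\mathbf 1[\ell(w,x)=t],\qquad\phi_{u,t}(x)=\mathbb E_{e=(u,w)}\,\psi_{w,t}(x\circ\pi_e),\qquad\mu_{u,t}=\mathbb E\,\phi_{u,t}.$$
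Then $\Pr[\ell(v)=\ell(v')]=\mathbb E_u\sum_t\operatorname{Stab}(\phi_{u,t})$.

Call $u$ bad if $\operatorname{Inf}_i^{\le d}(\phi_{u,t})>\tau$ for some $i$ and $t$, and in that case label $u$ by $i$. By convexity, at least a $\tau/2$ fraction of the edges at a bad $u$ satisfy $\operatorname{Inf}^{\le d}_{\pi_e^{-1}(i)}(\psi_{w,t})\ge\tau/2$.

For each $w$, at most $2kd/\tau$ coordinates have low-degree influence at least $\tau/2$ on some $\psi_{w,t}$. Label $w$ by a uniform one of these, if there is one. The expected fraction of satisfied edges is at least $\Pr[u\text{ is bad}]\cdot\tau^2/(4kd)$. Therefore $\Pr[u\text{ is bad}]\le\varepsilon/2$, and Majority Is Stablest gives
$$\Pr[\ell(v)=\ell(v')]\le\mathbb E_u\sum_t\Gamma_\rho(\mu_{u,t})+\varepsilon.\tag{B.2}$$

Given $u$, both $\ell(v)$ and $\ell(\sigma v)$ have the distribution $(\mu_{u,t})_t$. Hence
$$\Pr[\ell(\sigma v)\ne\ell(v)\mid u]\le2\bigl(1-\max_t\mu_{u,t}\bigr)\le2\sum_t\mu_{u,t}(1-\mu_{u,t}).$$
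Combining this with (B.2) and the second estimate of (B.1) proves (A.1).

If $\ell$ is equivariant, every $\mu_{u,t}$ equals $1/k$. The first estimate of (B.1) then bounds (B.2) by $k^{-\varepsilon/(2-\varepsilon)}+\varepsilon\le k^{-\varepsilon/2}+\varepsilon$. By positive semidefiniteness, $\Pr[\ell_1(v)=\ell_2(v')]$ is at most the average of $\Pr[\ell_1(v)=\ell_1(v')]$ and $\Pr[\ell_2(v)=\ell_2(v')]$. This proves (A.2). ∎
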